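\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand*{\qed}{\hfill\ensuremath{\square}}

\begin{document}

\title{A Short Convergence Proof for Variance-Reduced Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient Hamiltonian Monte Carlo samples a posterior distribution from mini-batch gradients, whose noise can be lowered by SVRG or SAGA.
\citet{li} bounded the mean squared error of the resulting samplers by estimating the gradient variance and the momentum in terms of each other and solving a quadratic inequality.
We show that the two estimates need not be coupled.
Apart from Gaussian noise, each new momentum is a convex combination of the previous momentum and a bounded vector.
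One application of convexity therefore bounds the momentum, and the variance bound follows from the triangle inequality.
The same argument covers SVRG, SAGA and their symmetric splitting versions.
It gives explicit variance bounds at every iteration and removes the step size restriction implicit in the original proof.
\end{abstract}

\section{Introduction}
Gradient-based samplers are a standard way to approximate posterior averages.
On large datasets they are run with mini-batch gradients, as in stochastic gradient Langevin dynamics (SGLD) \citep{welling} and stochastic gradient Hamiltonian Monte Carlo (SGHMC) \citep{sghmc}.
A general theorem of \citet{cdc} bounds the mean squared error (MSE) of such a sampler in terms of its gradient noise.
The work left for a particular algorithm is to bound that noise.

\citet{li} did this for SGHMC with the SVRG \citep{svrg} and SAGA \citep{saga} estimators.
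The difficulty they identify is a feedback loop.
The variance depends on the distance travelled since the reference gradients were computed, this distance depends on the momentum, and the momentum is driven by the noisy gradient.
They sum these relations over the whole run and solve the resulting quadratic inequality.

Under their hypotheses, however, the gradient estimator is bounded however old its reference points are.
Friction alone then keeps the momentum under control, and the loop disappears.

\subsection{Our contribution}
\begin{enumerate}
\item We give a short proof of the main result of \citet{li}, the MSE bound for SVRG-HMC, in a sharper form (Theorem~\ref{thm:svrg}).
The whole proof is Appendix~\ref{app:svrg}.
Like the original, it starts from the general theorem of \citet{cdc}, which contains no estimate of the variance.
It uses no result proved by \citet{li}.
\item Our momentum bound holds for every fixed sequence of mini-batches.
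As a result, SAGA-HMC needs only the second moment of a geometric waiting time (Theorem~\ref{thm:saga}).
The two splitting algorithms need only a different weight in the convex combination (Theorem~\ref{thm:split}).
\end{enumerate}

\subsection{Related work}
\citet{dubey} proved MSE bounds for SGLD with SVRG and SAGA.
The plan of bounding the variance by the distance to the reference points is taken from their work and from \citet{li}.
\citet{practical} studied the MSE when the reference gradient is itself subsampled.
For strongly log-concave targets, \citet{zou} and \citet{hu} obtained Wasserstein bounds for variance-reduced HMC.
Also under strong convexity, \citet{lu} obtained MSE bounds for the UBU integrator with SVRG and SAGA, using Lyapunov moment estimates and a discrete Poisson equation.
These results concern other algorithms or other hypotheses, and we know of no later proof of the bounds of \citet{li}.

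Our tools are familiar.
Bounding a momentum as a weighted average of bounded gradients is standard in stochastic optimization (see e.g.\ \citealp{yang}), and \citet{wang} use a recursion similar to our (\ref{eq:step}) for low-precision SGHMC.
\citet{zhu} analyze SAGA in optimization through the delays of its stored gradients.
What we add is the observation that such a momentum bound, taken conditionally on the mini-batches, replaces the coupled analysis for all four samplers.

\section{Preliminary}
The posterior on $\mathbb{R}^d$ is proportional to $e^{-f}$, where $f(\theta)=\sum_{i=1}^n f_i(\theta)-\log\Pr(\theta)$ and $f_i$ is the negative log-likelihood of the $i$th data point.
We assume that for all $i,\theta,\theta'$,
\begin{equation}\label{eq:model}
\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le L\|\theta-\theta'\|,\qquad
\|\nabla f_i(\theta)\|\le G,\qquad
\|\nabla f(\theta)\|\le nG .
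\end{equation}
These are the conditions used by \citet{li}.
The first two are stated in their Section~2, and the third is invoked in their proof (their Appendix~B.2).
Appendix~\ref{app:prior} below shows how to do without the third for SVRG-HMC with a smooth prior.

Fix a step size $h>0$ and a friction $D\ge1$ with $Dh<1$.
Starting from $\theta_0=p_0=0$, the sampler iterates
\begin{equation}\label{eq:euler}
p_{t+1}=(1-Dh)p_t-h\tilde\nabla_t+\sqrt{2Dh}\,\xi_t,\qquad
\theta_{t+1}=\theta_t+hp_{t+1},
\end{equation}
where $\xi_t\sim\mathrm{N}(0,I_d)$.
Given reference points $\alpha_t^1,\dots,\alpha_t^n$ determined by the past, the gradient estimator is
\begin{equation}\label{eq:est}
\tilde\nabla_t=-\nabla\log\Pr(\theta_t)+\frac nb\sum_{i\in B_t}\big(\nabla f_i(\theta_t)-\nabla f_i(\alpha_t^i)\big)+\sum_{j=1}^n\nabla f_j(\alpha_t^j).
\end{equation}
The mini-batch $B_t$ consists of $b$ indices drawn uniformly from $\{1,\dots,n\}$, with or without replacement.
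All the $B_t$ and $\xi_t$ are independent.
We write
\[
\Delta_t=\tilde\nabla_t-\nabla f(\theta_t),\qquad M=\frac{n^2G^2+D^2d}{D^2}.
\]

For a smooth test function $\phi$, let $\bar\phi$ be its posterior mean and let $\hat\phi=\frac1T\sum_{t=1}^T\phi(\theta_t)$.
Let $\psi(\theta,p)$ solve the Poisson equation $\mathcal L\psi=\phi-\bar\phi$, where
$\mathcal L=p\cdot\nabla_\theta-(\nabla f+Dp)\cdot\nabla_p+D\,\nabla_p\cdot\nabla_p$.
The next two assumptions are those of \citet{li}.

\begin{assumption}[\citealp{cdc}]\label{as:psi}
There are a function $\Gamma$ of $z=(\theta,p)$ and constants $C_k,q_k,C'>0$ such that the $k$th derivative of $\psi$ has norm at most $C_k\Gamma^{q_k}$ for $k=0,1,2,3$.
For $q\le2\max_kq_k$, we have $\sup_t\E\,\Gamma^q(\theta_t,p_t)<\infty$, and
$\Gamma^q(sz+(1-s)z')\le C'(\Gamma^q(z)+\Gamma^q(z'))$ for all $z,z'$ and $s\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:noise}
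There is a constant $A\ge1$ such that $(\Delta_t\cdot\nabla_p\psi(\theta_t,p_t))^2\le A\|\Delta_t\|^2$ for $0\le t<T$.
\end{assumption}

We quote the following result in the form used by \citet{li}.

\begin{theorem}[{\citealp[Theorem 2]{cdc}}]\label{thm:cdc}
Suppose that Assumption~\ref{as:psi} holds and that each $\Delta_t$ has mean zero given the past.
Let $\kappa=1$ for the scheme (\ref{eq:euler}) and $\kappa=2$ for the splitting scheme (\ref{eq:split}) below.
Then, for a constant $C$ independent of $T$ and $h$,
\[
\E(\hat\phi-\bar\phi)^2\le C\Big(\frac1{T^2}\sum_{t=0}^{T-1}\E\big(\Delta_t\cdot\nabla_p\psi(\theta_t,p_t)\big)^2+\frac1{Th}+h^{2\kappa}\Big).
\]
\end{theorem}

\citet{li} treat $C$ and $A$ as independent of $n,D,G,b$ as well.
We neither prove nor use this further uniformity.
Our constants are numerical multiples of $CA$, so they inherit whatever uniformity $C$ and $A$ have.

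\section{Variance Reduction for Hamiltonian Monte Carlo}
The two samplers of this section differ only in their reference points.
The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{SVRG-HMC}
SVRG-HMC uses a single reference point, renewed every $K$ steps (Algorithm~\ref{alg:svrg}).

\begin{algorithm}[htb]
\caption{SVRG-HMC \citep{li}}\label{alg:svrg}
$\theta_0=p_0=0$\;
\For{$t=0,1,\dots,T-1$}{
  \lIf{$K$ divides $t$}{set $w=\theta_t$ and store $\sum_j\nabla f_j(w)$}
  draw $B_t$ and form $\tilde\nabla_t$ by (\ref{eq:est}), with $\alpha_t^i=w$ for all $i$\;
  compute $p_{t+1}$ and $\theta_{t+1}$ by (\ref{eq:euler})\;
}
\Return $\theta_1,\dots,\theta_T$\;
\end{algorithm}

\begin{theorem}\label{thm:svrg}
Under (\ref{eq:model}), SVRG-HMC satisfies, for every $t$,
\begin{equation}\label{eq:var}
\E\|\Delta_t\|^2\le25\,\frac{n^2}{b}\min\{G^2,\;L^2K^2h^2M\}.
\end{equation}
If Assumptions~\ref{as:psi} and~\ref{as:noise} also hold, then
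\begin{equation}\label{eq:mse}
\E(\hat\phi-\bar\phi)^2\le25\,CA\bigg(\min\Big\{\frac{n^2G^2}{bT},\;\frac{L^2n^2K^2h^2}{bT}\cdot\frac{n^2G^2+D^2d}{D^2}\Big\}+\frac1{Th}+h^2\bigg).
\end{equation}
\end{theorem}

For comparison, put $a=L^2n^2K^2h^3/b$.
Theorem~2 of \citet{li} states that, up to a constant factor,
\begin{equation}\label{eq:old}
\E(\hat\phi-\bar\phi)^2\lesssim\min\Big\{\frac{n^2G^2}{bT},\;\frac{L^2n^2K^2h^2}{bT}\cdot\frac{n^2G^2+D^2d}{(D-a)^2}\Big\}+\frac1{Th}+h^2 .
\end{equation}
If $a\le2D$, then $(D-a)^2\le D^2$, so (\ref{eq:mse}) implies (\ref{eq:old}).
This covers the whole range of the original proof, which needs the leading coefficient $h(2D-D^2h-a)$ of its quadratic inequality to be positive.

For $a>2D$, the bound (\ref{eq:mse}) still holds, while the status of (\ref{eq:old}) depends on its hidden constant.
If that constant may depend on $n$ and $G$, then (\ref{eq:old}) again follows from (\ref{eq:mse}), because $n^2G^2/(bT)\le n^2G^2/(Th)$.
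If it must be independent of $n$, then (\ref{eq:old}) is false in this range (Appendix~\ref{app:range}).

\subsection{SAGA-HMC}
SAGA-HMC keeps one reference point for each data point.
It starts with $\alpha_0^i=\theta_0$.
After step $t$ it sets $\alpha_{t+1}^i=\theta_t$ for $i\in B_t$ and leaves the other reference points unchanged.
Like \citet{li}, we take $b\le n$.

\begin{theorem}\label{thm:saga}
Theorem~\ref{thm:svrg} holds for SAGA-HMC with $n/b$ in place of $K$ and $200$ in place of $25$.
\end{theorem}

Theorem~4 of \citet{li} is (\ref{eq:old}) with $K=n/b$, so the comparison above applies to it.
Its original proof factors an expectation as if the age of $\alpha_t^i$ were independent of the trajectory, although both depend on the mini-batches.
Conditioning on the mini-batches avoids this step.

\section{Variance-reduced SGHMC with Symmetric Splitting}
The splitting scheme of \citet{cdc} replaces (\ref{eq:euler}) by
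\begin{equation}\label{eq:split}
p_{t+1}=e^{-Dh/2}\big(e^{-Dh/2}p_t-h\tilde\nabla_t+\sqrt{2Dh}\,\xi_t\big),\qquad
\theta_{t+1}=\theta_t+\tfrac h2(p_t+p_{t+1}),
\end{equation}
and evaluates gradients at $y_t=\theta_t+\frac h2p_t$.
Thus $y_t$ takes the place of $\theta_t$ in (\ref{eq:est}), in the definition of $\Delta_t$, and in the rules for the reference points.
The resulting samplers are called SVRG2nd-HMC and SAGA2nd-HMC.

\begin{theorem}\label{thm:split}
Theorems~\ref{thm:svrg} and~\ref{thm:saga} hold for SVRG2nd-HMC and SAGA2nd-HMC respectively, with the last term $h^2$ of (\ref{eq:mse}) replaced by $h^4$.
\end{theorem}

This recovers Theorems~5 and~6 of \citet{li} by the same comparison.

\section{Conclusion}
The MSE bounds for all four samplers come from one fact: a bounded force acting against friction produces a momentum with bounded second moment.
The choice of estimator enters only through the mean squared age of its reference points.
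The singular factor $(D-a)^{-2}$ in the earlier bounds is therefore an artifact of their proof.
It would be useful to know how the constant in Theorem~\ref{thm:cdc} depends on $n$ for nonconvex models, a question our argument does not address.

\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:svrg}}\label{app:svrg}
\paragraph{The estimator.}
Put $v_i=\nabla f_i(\theta_t)-\nabla f_i(\alpha_t^i)$, so that $\Delta_t=\frac nb\sum_{i\in B_t}v_i-\sum_jv_j$.
Since $\|v_i\|\le2G$, we always have $\|\Delta_t\|\le4nG$, and hence $\|\tilde\nabla_t\|\le5nG$.
Given the past, $\Delta_t/n$ is a centered sample mean of size $b$.
It has mean zero and second moment at most $\frac1{bn}\sum_i\|v_i\|^2$, so
\begin{equation}\label{eq:sample}
\E\|\Delta_t\|^2\le\frac{n^2}{b}\min\Big\{4G^2,\;L^2\max_i\E\|\theta_t-\alpha_t^i\|^2\Big\}.
\end{equation}

\paragraph{The momentum.}
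Let $\E_\xi$ denote expectation over the Gaussian vectors, with all mini-batches held fixed.
Write the update as
\[
p_{t+1}=(1-Dh)\,p_t+Dh\,(-\tilde\nabla_t/D)+\sqrt{2Dh}\,\xi_t .
\]
The vector $\xi_t$ is centered and independent of $(p_t,\tilde\nabla_t)$.
By convexity of $\|\cdot\|^2$,
\begin{equation}\label{eq:step}
\E_\xi\|p_{t+1}\|^2\le(1-Dh)\,\E_\xi\|p_t\|^2+Dh\Big(\frac{25n^2G^2}{D^2}+2d\Big).
\end{equation}
The last bracket is at most $25M$ and $p_0=0$, so $\E_\xi\|p_t\|^2\le25M$ for all $t$, by induction.
For $s\le t$ we have $\theta_t-\theta_s=h(p_{s+1}+\dots+p_t)$, and the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:move}
\E_\xi\|\theta_t-\theta_s\|^2\le25\,(t-s)^2h^2M .
\end{equation}

\paragraph{The reference point.}
In SVRG-HMC, $\alpha_t^i=\theta_s$ with $s=K\lfloor t/K\rfloor$, so $t-s<K$.
Substituting (\ref{eq:move}) into (\ref{eq:sample}) gives (\ref{eq:var}).
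Theorem~\ref{thm:cdc} and Assumption~\ref{as:noise} then give (\ref{eq:mse}).
\qed

\subsection{Proof of Theorem~\ref{thm:saga}}
Only the last paragraph above used the choice of reference points.
In SAGA-HMC, $\alpha_t^i=\theta_{t-\tau}$, where $t-\tau$ is the last time before $t$ at which $i$ was drawn, or $0$ if there is none.
The age $\tau$ is a function of the mini-batches, so (\ref{eq:move}) applies with $s=t-\tau$ and yields
\[
\E\|\theta_t-\alpha_t^i\|^2\le25h^2M\,\E\tau^2 .
\]
Each mini-batch contains $i$ with probability $\gamma\ge1-e^{-b/n}\ge b/(2n)$.
If $\tau>k$, then the last $k$ mini-batches all missed $i$.
Therefore
\[
\E\tau^2=\sum_{k\ge0}(2k+1)\Pr(\tau>k)\le\sum_{k\ge0}(2k+1)(1-\gamma)^k=\frac{2-\gamma}{\gamma^2}\le\frac{8n^2}{b^2}.
\]
Now apply (\ref{eq:sample}), Theorem~\ref{thm:cdc} and Assumption~\ref{as:noise}.
\qed

\subsection{Proof of Theorem~\ref{thm:split}}
Put $\sigma=e^{-Dh/2}$ and $\lambda=1-\sigma^2$.
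The scheme (\ref{eq:split}) reads
\[
p_{t+1}=(1-\lambda)\,p_t+\lambda\Big(-\frac{\sigma h}{\lambda}\tilde\nabla_t\Big)+\sigma\sqrt{2Dh}\,\xi_t,\qquad y_{t+1}=y_t+hp_{t+1}.
\]
Since $\lambda=2\sigma\sinh(Dh/2)\ge\sigma Dh$, we have $\sigma h/\lambda\le1/D$ and $\sigma^2Dh\le\lambda$.
Hence (\ref{eq:step}) holds with the weight $\lambda$ in place of $Dh$.
Both proofs above now apply with $y_t$ in place of $\theta_t$, and with $\kappa=2$ in Theorem~\ref{thm:cdc}.
\qed

\section{Remarks on the Hypotheses}
Nothing in this appendix is needed for the proofs above.

\subsection{The range $a>2D$}\label{app:range}
We show that (\ref{eq:old}) cannot hold for all $a$ with a constant independent of $n$.
Take $d=b=D=G=L=1$, $T=K=2$ and $h=1/2$.
Let $n$ be even and $f_i(\theta)=2+(-1)^i\cos\theta$, so that $\sum_if_i$ is constant.
Choose the prior so that either $f'(\theta)=\theta$ or $f'(\theta)=n\tanh(\theta/n)$, and let $\phi=f'$.
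The first choice keeps the posterior and $\phi$ independent of $n$ and meets the hypotheses listed by \citet{li}.
The second meets all of (\ref{eq:model}).
In both cases $\bar\phi=0$ and $\psi=-\theta-p$, so the run satisfies Assumptions~\ref{as:psi} and~\ref{as:noise} with $\Gamma=(1+\theta^2+p^2)^{1/2}$ and $A=1$.

The updates give $\theta_1=\xi_0/2$, $\Delta_1=\pm n\sin\theta_1$ and $|\theta_2+\Delta_1/4|\le|\xi_0|+|\xi_1|$.
In both cases, therefore,
\[
\liminf_{n\to\infty}|\hat\phi|/n\ge\tfrac12\tanh\big(\tfrac14|\sin\theta_1|\big).
\]
By Fatou's lemma the MSE grows at least like $n^2$.
But $a=n^2/2$, and the second entry of the minimum in (\ref{eq:old}) is $n^2(n^2+1)/\big(2(1-n^2/2)^2\big)$, which tends to $2$.
The right side of (\ref{eq:old}) thus stays bounded.

\subsection{Priors with unbounded gradient}\label{app:prior}
The condition $\|\nabla f\|\le nG$ excludes Gaussian priors.
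Suppose instead that $r=-\log\Pr$ has an $\ell$-Lipschitz gradient, that $\ell h\le D/2$, and that $R=r(0)-\inf r$ is finite.
A centered Gaussian prior has $R=0$.
We claim that SVRG-HMC then satisfies
\begin{equation}\label{eq:prior}
\frac1T\sum_{t=0}^{T-1}\E\|\Delta_t\|^2\le\frac{n^2}{b}\min\Big\{4G^2,\;L^2K^2h^2\Big(50M+\frac{4R}{TDh}\Big)\Big\}.
\end{equation}
In particular, when $R=0$, Assumptions~\ref{as:psi} and~\ref{as:noise} give (\ref{eq:mse}) with $50$ in place of $25$.

All second moments are finite because $\nabla r$ grows at most linearly.
Since $\|\tilde\nabla_t-\nabla r(\theta_t)\|\le5nG$, the argument for (\ref{eq:step}) gives
\[
\E\|p_{t+1}+h\nabla r(\theta_t)\|^2\le(1-Dh)\,\E\|p_t\|^2+25DhM .
\]
Expanding the square and using the smoothness of $r$, we also have
\[
\|p_{t+1}+h\nabla r(\theta_t)\|^2\ge(1-\ell h^2)\|p_{t+1}\|^2+2\big(r(\theta_{t+1})-r(\theta_t)\big).
\]
Let $S=\sum_{t=1}^T\E\|p_t\|^2$.
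Summing over $t<T$ gives $(Dh-\ell h^2)S\le25TDhM+2R$, so $S/T\le50M+4R/(TDh)$.
Finally, the Cauchy--Schwarz inequality within each epoch gives $\sum_{t<T}\E\|\theta_t-\alpha_t^i\|^2\le K^2h^2S$, and (\ref{eq:sample}) yields (\ref{eq:prior}).
\qed

\end{document}
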